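# Limits of Conic Reformulations for Wasserstein Robust Logistic Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated robust risk minimization solves one distributionally robust problem per deployment, ideally as a conic program. For logistic regression over a 2-Wasserstein ball, Jia, Wang, Dong and Hanasusanto instead discretize a semi-infinite constraint. We study when this approximation can be removed. Our setting has a finitely supported reference distribution, Euclidean transport cost, unrestricted support and a rational Wasserstein order $r>1$.

We identify an explicit set of *critical decisions*. If the feasible set contains one in its interior, then no program over semidefinite, exponential and power cones represents the robust risk. Moreover, programs of bounded size cannot approximate it arbitrarily well, whatever their coefficients. Conversely, on a compact feasible set without critical decisions, we construct an exact reformulation over semidefinite and exponential cones. For $r=2$, critical decisions exist for every data set with at least two features, provided the radius does not exceed the largest norm of a data point. For $r=2$ we also attain accuracy $\delta$ with $O(\log(1/\delta))$ small semidefinite blocks per scenario, whereas a grid can require $\Omega(\delta^{-1/2})$ points.

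## 1 Introduction

A lender who publishes a scoring rule changes the applications that it later receives. Such feedback is called *performative* [18], and the usual response is to retrain. Jia, Wang, Dong and Hanasusanto [14] protect each retraining step against misspecification by minimizing the worst-case risk over a Wasserstein ball. They reformulate this step for standard solvers in three models. The first reformulation is exact. The other two are programs of fixed size whose accuracy is governed by a numerical parameter.

The best classifier in their experiments belongs to none of the three models. It combines the logistic loss, which is convex in the data, with a ball of order two. For this case, [14, Proposition 1] leads to a semi-infinite constraint, which is then enforced at nine grid points. The resulting program can underestimate the robust risk.

One might expect a better reformulation to exist. The nominal problem is an exponential conic program, as is its robust counterpart of order one [24], and the troublesome constraint is indexed by a single scalar. We show that a phase transition in the adversary's problem stands in the way. Our contributions, for rational orders $r>1$ and the model of Section 2, are the following.

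1. **Impossibility of Bounded-Size Reformulations:** Near a critical decision, the robust risk has no exact conic reformulation and no arbitrarily tight approximation of bounded size. This holds with any ridge penalty, and even if arbitrary convex semialgebraic cones may be used alongside the exponential cone. For $r=2$ and at least two features, every data set has a critical decision unless the radius is so large that the zero classifier is optimal.

2. **Exact Reformulation Away from Critical Decisions:** We construct conservative programs with four exponential cones per scenario and additional semidefinite constraints. On any compact set without critical decisions, they are exact from some level onward. For norm-constrained classifiers, this gives a sharp threshold on the norm bound.

3. **Smaller Approximations:** For $r=2$, we replace the grid by a conservative semidefinite program whose size is logarithmic in the inverse accuracy.

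### 1.1 Related Work

**Performative Optimization:** Retraining was analyzed in [18], and Wasserstein robust versions appear in [14, 26]. The lower bounds in [1] concern the search for a stable point. Ours concern the program solved within one iteration, and they hold however weak the feedback is.

**Distributionally Robust Optimization:** Finite convex reformulations are known for piecewise concave losses [17] and for logistic regression with $r=1$ [24]. For higher orders, linear prediction models have been treated by one-dimensional reductions and gradient methods [5, 23]. With quadratic cost and a smooth loss, the adversary's problem is concave once the transport multiplier is large [25]. Our critical decisions lie at the edge of this concave regime.

**Conic Representability:** Scheiderer [22] exhibited convex semialgebraic sets without semidefinite representations, and Bodirsky, Kummer and Thom [6] obtained obstructions from linear maps on real closed fields. These results do not apply to programs that may use exponential cones and arbitrary semialgebraic cones. Our proof borrows several tools:

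- slack factorizations [13];
- rescaling of factorizations and maximum-volume bases [7, 20];
- projective degenerations of convex cones [3];
- Ax's independence argument for exponentials [2], which Kirby [15] uses to construct derivations.

The closest negative result for our model that we know is due to Wu, Li and Mao [27]. They characterize the losses for which a higher-order ball amounts to a norm penalty. This excludes one form of reformulation, whereas Theorem 1 excludes all conic forms over the cones above, together with their bounded-size limits.

### 1.2 Notation and Terminology

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $K^*$ for the dual of a cone $K$. The exponential cone is
$$K_{\exp}=\operatorname{cl}\{v\in\mathbb R^3: v_2>0,\ v_1\ge v_2e^{v_3/v_2}\}.$$
A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. The binary entropy is $h(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$.

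## 2 Preliminaries

Fix one iteration of retraining, with reference distribution $\hat{\mathbb P}=\sum_{s\in[S]}\hat p_s\delta_{\hat z_s}$ and all $\hat p_s>0$. Each scenario $\hat z_s\in\mathbb R^d$ is a feature vector multiplied by its label. Throughout, $r>1$ is rational, $q=r/(r-1)$, $\rho>0$ and $\gamma\ge0$. The next decision minimizes the finite convex function
$$\mathbb J(\theta)=\frac\gamma2\|\theta\|^2+\sup_{\mathbb Q:\,W_r(\mathbb Q,\hat{\mathbb P})\le\rho}\mathbb E_{\mathbb Q}\log\big(1+e^{-\theta^\top\tilde z}\big)$$
over a set $\Theta\subseteq\mathbb R^d$. Here $W_r$ is the Wasserstein distance of order $r$ on Euclidean $\mathbb R^d$.

**Definition 1 (Conic representability).** A *standard cone* is a finite product of exponential cones and closed convex semialgebraic cones. A function $f$ is *$K$-representable* if
$$f(\theta)=\inf\{t:\ (\theta,t,w)\in\mathcal A,\ \xi(\theta,t,w)\in K\}$$
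for some finite-dimensional affine space $\mathcal A$ and affine map $\xi$.

The coefficients may depend on the data in any way, and the infimum need not be attained. Power cones with arbitrary exponents can be expressed through exponential cones [11]. Hence, for each $N$, a single standard cone covers all programs with at most $N$ linear, second-order, semidefinite, exponential or power cones, each of dimension at most $N$.

By strong duality [4, Theorem 1], the supremum in $\mathbb J$ equals
$$\inf_{\lambda\ge0}\ \lambda\rho^r+\sum_s\hat p_s\sup_z\big\{\log(1+e^{-\theta^\top z})-\lambda\|z-\hat z_s\|^r\big\}.$$
Insert $\log(1+e^{-u})=\max_{\alpha\in[0,1]}\{h(\alpha)-u\alpha\}$, maximize over $z$, and substitute $\kappa=\|\theta\|^q(r\lambda)^{1-q}$. This gives
$$\mathbb J(\theta)=\min_{\kappa\ge0}\ \frac\gamma2\|\theta\|^2+\frac{(\rho\|\theta\|)^r}{r\kappa^{r-1}}+\sum_s\hat p_s\Phi(\theta^\top\hat z_s,\kappa),\tag{1}$$
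where
$$\Phi(u,\kappa)=\max_{\alpha\in[0,1]}\psi(\alpha;u,\kappa),\qquad \psi(\alpha;u,\kappa)=h(\alpha)-u\alpha+\frac{\kappa\alpha^q}{q}.$$
At $\kappa=0$, the fraction in (1) is $0$ if $\theta=0$ and $+\infty$ otherwise. For $r=2$, this is [14, Proposition 1] in different variables. The grid used there restricts $\alpha$ to $\{0.1,\dots,0.9\}$.

Define
$$\alpha_c=1/r,\qquad \kappa_c=r^q,\qquad u_c=r+\log(r-1).$$
For $r=2$ these values are $1/2$, $4$ and $2$. We always have $u_c\ne0$, since $e^{-r}$ is irrational. By Lemma B.1, $\psi$ is concave in $\alpha$ exactly when $\kappa\le\kappa_c$. Let $\bar\alpha(u)$ be the unique maximizer of $\psi(\cdot;u,\kappa_c)$. It is continuous and decreasing, with $\bar\alpha(u_c)=\alpha_c$.

**Definition 2 (Critical decision).** A decision $\theta$ is *critical* if $\theta^\top\hat z_s=u_c$ for some $s\in[S]$ and $\kappa_c$ attains the minimum in (1). By Danskin's theorem, the second condition is equivalent to
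$$\sum_s\hat p_s\,\bar\alpha(\theta^\top\hat z_s)^q=(\rho\|\theta\|/\kappa_c)^r.\tag{2}$$

Critical decisions form a compact set and satisfy $0<\|\theta\|<\kappa_c/\rho$.

## 3 Conic Reformulations of the Robust Risk

### 3.1 Impossibility Results

**Theorem 1.** *Suppose that the interior of $\Theta$ contains a critical decision. For every standard cone $K$ there is $\delta>0$ such that every $K$-representable function $f$ satisfies*
$$\sup_{\theta\in\Theta}|f(\theta)-\mathbb J(\theta)|\ge\delta .$$
*In particular, $\mathbb J$ has no exact representation on $\Theta$ over any standard cone.*

Thus no smoothing or regularization parameter can drive the error of a fixed-size program to zero.

The mechanism is as follows. Next to a critical decision, the adversary splits a scenario into two points at a distance of order $m$. This splitting can be followed along a curve on which the second-order variation of the risk is only $O(m^2)$. We show that the relevant exponential cones must carry weight of order $m$ to reproduce the logarithms in $\mathbb J$. Each such cone adds second-order variation proportional to its weight, and these nonnegative contributions cannot cancel.

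The hypothesis of Theorem 1 requires no special data.

**Proposition 1.** *Let $d\ge2$. A critical decision exists in either of the following cases:*

*(a) $r=2$ and $\rho\le\max_s\|\hat z_s\|$;*

*(b) $\rho\le r\,\hat p_s^{1/r}\|\hat z_s\|/|u_c|$ for some $s\in[S]$.*

If $\rho>\max_s\|\hat z_s\|$, the ambiguity set contains $\delta_0$, so $\theta=0$ minimizes $\mathbb J$. Hence, for $r=2$, Theorem 1 covers every nontrivial unconstrained instance with at least two features.

### 3.2 Exact Reformulation

Let $I_1=[0,\alpha_c]$ and $I_2=[\alpha_c,1]$. For an integer $k\ge2$ and $\mu,\nu\in\mathbb R^2$, put
$$h_k(\alpha;\mu,\nu)=k\big[\mu_1\alpha^{1-1/k}+\mu_2(1-\alpha)^{1-1/k}-\nu_1\alpha-\nu_2(1-\alpha)-1\big].$$
Let $\mathbb J^k(\theta)$ be the optimal value of
$$\begin{array}{rll}
\inf&\displaystyle\frac\gamma2\|\theta\|^2+\frac{(\rho\|\theta\|)^r}{r\kappa^{r-1}}+\sum_s\hat p_st_s\\[2mm]
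\text{s.t.}&\kappa\ge0,\quad t_s\in\mathbb R,\quad(\mu_{sji},1,\nu_{sji})\in K_{\exp}&\forall s\in[S],\ i,j\in[2],\\
&h_k(\alpha;\mu_{sj},\nu_{sj})-\alpha\,\theta^\top\hat z_s+\kappa\alpha^q/q\le t_s&\forall\alpha\in I_j,\ s\in[S],\ j\in[2].
\end{array}\tag{3}$$

**Theorem 2.** *Problem (3) can be written as a finite program with $4S$ exponential cones and semidefinite constraints. Moreover:*

*(a) $\mathbb J\le\mathbb J^k\le\mathbb J+1/k$ on $\mathbb R^d$;*

*(b) if $\Theta$ is compact and contains no critical decision, then $\mathbb J^k=\mathbb J$ on $\Theta$ for all sufficiently large $k$.*

Part (b) also covers decisions at which the adversary's problem is nonconcave. Combining the two theorems with Proposition 1 gives a threshold.

**Corollary 1.** *Let $r=2$, $d\ge2$ and $\rho\le\max_s\|\hat z_s\|$. Let $R^\star\in(0,4/\rho)$ be the smallest norm of a critical decision, and let $\Theta=\{\theta:\|\theta\|\le R\}$. If $R<R^\star$, then $\mathbb J$ has an exact reformulation on $\Theta$ over semidefinite and exponential cones. If $R>R^\star$, then no fixed standard cone gives arbitrarily tight approximations on $\Theta$.*

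### 3.3 Approximation Guarantees

Under the hypothesis of Theorem 1, the size of an approximation must grow as its error decreases. For order two, slow growth suffices.

**Proposition 2.** *Let $r=2$ and $n\ge1$. There is a function $f$ with $\mathbb J\le f\le\mathbb J+2^{-n}$ on $\mathbb R^d$ that is representable with two second-order cones and $O(Sn)$ semidefinite blocks of order at most four.*

## 4 Examples

### 4.1 A Single Scenario

Take $r=2$, $d=S=1$, $\hat z_1=\rho=1$ and $\gamma=0$. For $\theta>0$ and $\kappa=2\theta$, the maximizers of $\psi$ are symmetric about $1/2$. The convex hull of their squares therefore contains $1/4=(\theta/\kappa)^2$, so this $\kappa$ is optimal in (1). Consequently,
$$\mathbb J(\theta)=\max_{\alpha\in[0,1]}\ h(\alpha)+\theta(\alpha-\tfrac12)^2.\tag{4}$$
Up to normalization, this is the free energy of the Curie–Weiss model. Its phase transition $\theta=2$ is a critical decision.

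Now restrict $\alpha$ in (1) to any fixed set of $N$ points. The choice $\kappa=2\theta$ shows that the resulting value is at most the restricted maximum in (4). That maximum is a piecewise linear minorant of $\mathbb J$ with at most $N$ pieces. For $\theta>2$ we have $\mathbb J'(\theta)=m^2/4$, where $\theta=2\operatorname{artanh}(m)/m$. Thus $\mathbb J''$ is bounded below by a positive constant on $[3,4]$. Some piece covers a subinterval of length $1/N$, and on it the error is $\Omega(N^{-2})$. A grid therefore needs $\Omega(\delta^{-1/2})$ points for accuracy $\delta$.

### 4.2 A Critical Stable Point

The obstruction can sit exactly at the decision that retraining seeks. Take $r=2$, $d=1$, $\rho^2=5/2$, $\gamma=(\log3)/8$, and two equally likely scenarios $2$ and $1+\log3$. At $\theta=1$ the values of $\bar\alpha$ are $1/2$ and $1/4$. Both sides of (2) equal $5/32$, so $\theta=1$ is critical.

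The $\theta$-derivative of the objective in (1) at $(\theta,\kappa)=(1,4)$ is
$$\gamma+\tfrac58-\tfrac12-\tfrac18(1+\log3)=0.$$
Hence $\theta=1$ minimizes $\mathbb J$. If deploying $\theta$ shifts both scenarios by $-\epsilon(\theta-1)$, this critical decision is robust performatively stable in the sense of [14], for every $\epsilon\ge0$.

## 5 Concluding Remarks

For the logistic loss and rational orders above one, critical decisions determine whether the retraining objective has an exact conic form on a compact feasible set. The only case left open is when all critical decisions in the set lie on its boundary. Our lower bound gives no rate at which the size must grow, so we do not know whether Proposition 2 is optimal. The results concern representability and do not assert computational hardness.

---

# Technical Appendices

## A Background on Definable Sets

We use three standard facts.

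**(F1) Tarski–Seidenberg.** A first-order formula over ordered fields with real coefficients is equivalent to a Boolean combination of polynomial sign conditions. The same combination works in every real closed field containing $\mathbb R$.

**(F2) Limits [16].** A Hausdorff limit of uniformly bounded compact members of one semialgebraic family is semialgebraic.

**(F3) Germs [8].** The real field with the exponential function and all restricted analytic functions is o-minimal. Consequently, every definable family of nonempty sets has a definable selection. The germs at $m=0^+$ of definable functions form an ordered field $\mathcal H$, which contains all germs analytic at $0$. It is closed under differentiation, exponentiation and logarithms of positive elements. Every germ in $\mathcal H$ has an eventually constant sign and a limit in $[-\infty,\infty]$.

A *derivation* is an $\mathbb R$-linear map $\mathsf D:\mathcal H\to\mathcal H$ that obeys the product rule. It satisfies the usual rules for quotients and rational powers. A prime on a germ denotes ordinary differentiation in $m$.

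## B Auxiliary Lemmas

**Lemma B.1.** *Let $\kappa\ge0$ and $\psi=\psi(\cdot;u,\kappa)$.*

*(a) All maximizers lie in $(0,1)$. The function $\psi$ is strictly concave if $\kappa\le\kappa_c$ and is not concave otherwise.*

*(b) Each of $I_1,I_2$ contains at most one maximizer. Unless $(u,\kappa)=(u_c,\kappa_c)$, every maximizer satisfies $\psi''<0$.*

*(c) Two distinct stationary points with equal values are both maximizers.*

*Proof.* We have $\psi'(0^+)=+\infty$, $\psi'(1^-)=-\infty$, and
$$\psi''(\alpha)=\frac{\kappa(q-1)\alpha^{q-1}(1-\alpha)-1}{\alpha(1-\alpha)}.\tag{5}$$
For $\kappa>0$, the numerator strictly increases up to $\alpha_c$ and strictly decreases afterwards. Its maximum is $\kappa/\kappa_c-1$. This proves (a). Since $\psi'(\alpha_c;u,\kappa_c)=u_c-u$, it also proves (b) and (c) for $\kappa\le\kappa_c$.

For $\kappa>\kappa_c$, the derivative $\psi'$ strictly decreases, increases and decreases on three consecutive intervals. The middle interval contains $\alpha_c$, and its closure contains no local maximizer. This gives (b). In (c), Rolle's theorem supplies a third stationary point between the two given ones. There can be no others, and the third lies in the middle interval. Hence the maximum is attained at the two given points. ∎

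**Lemma B.2.** *Let $F=\{p\in\mathcal A:\xi_i(p)\in K_i\ \forall i\}$ be nonempty, with finitely many affine maps $\xi_i$ and closed convex cones $K_i$. Put $V_i=\operatorname{span}\xi_i(F)$. Replace $K_i$ by $K_i\cap V_i$ and add the equations $\xi_i(p)\in V_i$ to $\mathcal A$. Then every affine function that is nonnegative on $F$ equals*
$$c+\sum_i\langle\zeta_i,\xi_i(p)\rangle\quad\text{on }\mathcal A$$
*for some $c\ge0$ and $\zeta_i\in K_i^*$.*

*Proof.* Take $p$ in the relative interior of $F$. Then $\xi_i(p)$ lies in the relative interior of the cone generated by $\xi_i(F)$, hence in the interior of $K_i$ relative to $V_i$. Slater's condition gives multipliers $\zeta_i\in K_i^*$ such that the given function minus $\sum_i\langle\zeta_i,\xi_i\rangle$ is nonnegative on $\mathcal A$. A nonnegative affine function on an affine space is constant. ∎

Convex cones of dimension at most two that are closed are polyhedral, so this replacement keeps a standard cone standard. Below, limits of cones are taken in the Painlevé–Kuratowski sense. Every sequence of cones has a convergent subsequence [19, Theorem 4.18].

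**Lemma B.3.** *Let $C\subset\mathbb R^3$ be a pointed cone with nonempty interior that is the limit of $B_nK_{\exp}$ for invertible matrices $B_n$. Then $C$ is semialgebraic or linearly isomorphic to $K_{\exp}$.*

*Proof.* Let $Av=(v_1,0,v_2)$. The maps $e^{tA}v=(e^tv_1,v_2,v_3+tv_2)$ preserve $K_{\exp}$. The matrices $A_n=B_nAB_n^{-1}$ have eigenvalues $1,0,0$, so their operator norms are at least one. Along a subsequence, $A_n/\|A_n\|$ tends to a matrix $\bar A\ne0$ with eigenvalues $c,0,0$, where $c\ge0$. Passing to the limit shows that $e^{t\bar A}C=C$ for all $t$. There are three cases.

*Case 1: $\bar A=ab^\top$ has rank one.* The orbit of a boundary point $v$ with $b^\top v\ne0$ contains a segment parallel to $a$ with $v$ in its relative interior. Every supporting normal at $v$ therefore lies in $C^*\cap a^\perp$. This cone is pointed and at most two-dimensional, so it has at most two generators, and one of them vanishes at $v$. Thus the boundary of $C$ lies in three planes, and $C$ is polyhedral.

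*Case 2: $\bar A$ has rank two and $c=0$.* Then $\bar A$ is nilpotent with a single eigenline, and its orbits are polynomial curves. The flow acts on the circle of boundary rays of $C$ and fixes at most one ray. Nonconstant orbits on a circle are open, so the remaining rays form one orbit. The boundary of $C$ is therefore semialgebraic, and so is its convex hull $C$.

*Case 3: $\bar A$ has rank two and $c>0$.* In suitable coordinates, $\bar A=cA$. If the boundary of $C$ lies in $\{v_1v_2=0\}$, then $C$ is polyhedral. Otherwise, a further linear change turns some boundary orbit into $\{(e^t,1,t):t\in\mathbb R\}$. Its closed conic hull is $K_{\exp}$, so $K_{\exp}\subseteq C$. A supporting plane of $C$ at $(e^t,1,t)$ must then be the tangent plane of $K_{\exp}$. Hence
$$C\subseteq\bigcap_t\{v:e^{-t}v_1+(t-1)v_2-v_3\ge0\}=K_{\exp}.\qquad∎$$

The next lemma converts bounded-size approximations into one exact representation.

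**Lemma B.4.** *Let $f:\mathbb R\to\mathbb R$ be convex, $I$ a compact interval and $K$ a standard cone. Suppose that $K$-representable functions $f_n$ converge uniformly to $f$ on $I$. Then $f|_I$ is representable over some standard cone, with the infimum attained at every point of $I$.*

*Proof.* Append the constraint $x\in I$ to each representation, and let $K_i\subseteq\mathbb R^{N_i}$ be the factors of the resulting cone. Choose $\epsilon_n\to0$ with $\sup_I|f_n-f|<\epsilon_n\le1$, discarding finitely many $n$. Let $l_1,l_2,\dots$ be supporting lines of $f$ at a dense sequence of points of $I$. Their slopes are bounded, so on $I$ we have $\sup_jl_j=f$ and $0\le f-l_j\le M$ for some $M$.

For each $x\in I$, pick a feasible point of the $n$th program with value $t_n(x)\le f(x)+\epsilon_n$. The function $t-l_j(x)+\epsilon_n$ is nonnegative on that program's feasible set. Lemma B.2 gives
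$$t_n(x)-l_j(x)+\epsilon_n=c_{nj}+\sum_i\langle\zeta_{inj},\xi_{in}(x)\rangle.\tag{6}$$
Here $c_{nj}\ge0$, $\xi_{in}(x)\in K_{in}$ and $\zeta_{inj}\in K_{in}^*$, where $K_{in}$ is a linear section of $K_i$. Every term on the right lies in $[0,M+2]$.

Fix $i$ and $n$. Among $\zeta_{in1},\dots,\zeta_{inn}$, choose a basis of their span of maximum volume. Use it as the rows of an $N_i\times N_i$ matrix $B_{in}$, padded with zero rows. By Cramer's rule,
$$\zeta_{inj}=B_{in}^\top\eta_{inj}\quad\text{with }\eta_{inj}\in[-1,1]^{N_i}\qquad(j\le n).$$
The cone $B_{in}K_{in}$ lies in the nonnegative orthant, and $\eta_{inj}$ belongs to its dual. Also, $B_{in}\xi_{in}(x)\in[0,M+2]^{N_i}$.

Pass to a diagonal subsequence along which $\eta_{inj}\to\eta_{ij}$, $c_{nj}\to c_j$ and $B_{in}K_{in}\to C_i$. Each $C_i$ is a pointed closed convex cone, and $\eta_{ij}\in C_i^*$. Consider the system
$$x\in I,\qquad v_i\in C_i\ \ \forall i,\qquad t-l_j(x)=c_j+\sum_i\langle\eta_{ij},v_i\rangle\ \ \forall j.$$
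Its equations define an affine space, and every solution satisfies $t\ge f(x)$. Taking cluster points of $B_{in}\xi_{in}(x)$ in (6) gives a solution with $t=f(x)$ for every $x\in I$.

It remains to identify the cones $C_i$. If $K_i$ is semialgebraic, the closures of linear images of its sections form a semialgebraic family. Applying (F2) to their intersections with the unit ball shows that $C_i$ is semialgebraic. If $K_i=K_{\exp}$ and $\dim C_i\le2$, then $C_i$ is polyhedral. If $K_i=K_{\exp}$ and $\dim C_i=3$, then eventually $K_{in}=K_{\exp}$ and $B_{in}$ is invertible, so Lemma B.3 applies. ∎

The germs whose derivative has a finite limit form a real subspace of $\mathcal H$. Extend the functional $\tau\mapsto\lim_{m\downarrow0}\tau'(m)$ from this subspace to a linear map $\varphi:\mathcal H\to\mathbb R$.

**Lemma B.5.** *There is a derivation $\mathsf D$ such that*
$$\mathsf De^\tau=e^\tau\big(\mathsf D\tau+\varphi(\tau)\big)\qquad\forall\tau\in\mathcal H.\tag{7}$$

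*Proof.* Derivations are the $\mathcal H$-linear functionals on the space of Kähler differentials of $\mathcal H$ over $\mathbb R$. The form $\omega(\tau)=e^{-\tau}\mathrm de^\tau-\mathrm d\tau$ is additive in $\tau$ and vanishes for constant $\tau$, and the same holds for $\varphi$. It therefore suffices to prove the following claim: if $\tau_1,\dots,\tau_n$ are rationally independent modulo $\mathbb R$, then the forms $\omega(\tau_i)$ are linearly independent over $\mathcal H$. We can then prescribe $\omega(\tau)(\mathsf D)=\varphi(\tau)$ on a rational basis of $\mathcal H/\mathbb R$.

The claim is due to Ax [2], and we recall the argument. Let $W\subseteq\mathcal H^n$ be the subspace of vectors $(\omega(\tau_i)(\mathsf E))_i$, where $\mathsf E$ ranges over all derivations. Since $(e^\tau)'=e^\tau\tau'$,
$$\big(\omega(\tau)(\mathsf E)\big)'=\omega(\tau)\big([\tfrac{d}{dm},\mathsf E]\big),$$
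so $W$ is closed under differentiation. The derivative of a vector in its reduced echelon basis has zero pivot entries and therefore vanishes. Thus $W$ has a real basis. If the claim fails, then $W\ne\mathcal H^n$, and so $\sum_ic_i\omega(\tau_i)=0$ for some nonzero $c\in\mathbb R^n$.

Write $c_i=\sum_jn_{ij}b_j$, where the $n_{ij}$ are integers and the $b_j$ form a $\mathbb Z$-basis of the group generated by the $c_i$. With $Y_j=\exp(\sum_in_{ij}\tau_i)$ and $T=\sum_ic_i\tau_i$, we obtain
$$\sum_jb_j\,\mathrm dY_j/Y_j=\mathrm dT.$$
The germ $Y_1$ is nonconstant, hence transcendental over $\mathbb R$. Complete it to a transcendence basis of $\mathbb R(T,Y_1,Y_2,\dots)$. Regard this field as a function field in one variable over the field generated by the other basis elements. The identity holds in this function field because derivations extend in characteristic zero. Taking residues at a zero of $Y_1$ gives $\sum_jb_j\operatorname{ord}Y_j=0$ with $\operatorname{ord}Y_1>0$. This contradicts the independence of the $b_j$. ∎

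**Lemma B.6.** *Let $C\subseteq\mathbb R^N$ be semialgebraic and $\xi,\zeta\in\mathcal H^N$. If $\xi(m)$ minimizes $\langle\zeta(m),\cdot\rangle$ over $C$ for all small $m>0$, then $\langle\zeta,\mathsf D\xi\rangle=0$ for every derivation $\mathsf D$.*

*Proof.* Order the Laurent series field $\mathcal H((\varepsilon))$ by the sign of the lowest nonzero coefficient, and let $\mathcal R$ be its real closure. By (F1), $\xi$ minimizes $\langle\zeta,\cdot\rangle$ over the extension of $C$ to $\mathcal R$. The map $a\mapsto\sum_{n\ge0}\varepsilon^n\mathsf D^na/n!$ is a sign-preserving homomorphism of $\mathbb R$-algebras. It therefore sends $\xi$ to a point of that extension. Hence $\varepsilon\langle\zeta,\mathsf D\xi\rangle+O(\varepsilon^2)\ge0$, which gives $\langle\zeta,\mathsf D\xi\rangle\ge0$. Applying the same argument to $-\mathsf D$ gives equality. ∎

## C Deferred Proofs Related to Impossibility

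Fix the derivation $\mathsf D$ from Lemma B.5.

**Lemma C.1.** *Let $f$ and $I$ satisfy the hypotheses of Lemma B.4. Let $x,y,g\in\mathcal H$ be such that, for small $m>0$, we have $x(m)\in I$, $y(m)=f(x(m))$, and $g(m)$ is a subgradient of $f$ at $x(m)$. Then*
$$\mathsf Dy-g\,\mathsf Dx=O(g'x')\qquad\text{as }m\downarrow0.$$

*Proof.* Take the representation from Lemma B.4 and apply Lemma B.2. For each small $m$ there are a feasible point $p(m)=(x(m),y(m),w(m))$ and multipliers $\zeta_i(m)\in K_i^*$ such that
$$t-y(m)-g(m)(\bar x-x(m))=\sum_i\langle\zeta_i(m),\xi_i(\bar x,t,w)\rangle\qquad\forall(\bar x,t,w)\in\mathcal A.\tag{8}$$
Indeed, evaluation at $p(m)$ shows that the constant in Lemma B.2 is zero and that every summand vanishes there. By (F3), we may choose $p$ and the $\zeta_i$ with entries in $\mathcal H$. Write $\xi_i(m)$ for $\xi_i(p(m))$.

Since $\mathsf D$ is linear and annihilates constants, $\mathsf Dp$ satisfies the homogeneous equations of $\mathcal A$. The linear part of (8) therefore gives
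$$\mathsf Dy-g\,\mathsf Dx=\sum_i\langle\zeta_i,\mathsf D\xi_i\rangle.\tag{9}$$

By Lemma B.6, every semialgebraic block contributes zero to (9). So does an exponential block whose second coordinate vanishes, because $\xi_i$ then lies in a polyhedral face. Every other exponential block with $\zeta_i\ne0$ has the form
$$\xi_i=b\,(e^\tau,1,\tau),\qquad\zeta_i=c\,(e^{-\tau},\tau-1,-1),$$
with $b,c,\tau\in\mathcal H$ and $b,c>0$. By (7), it contributes $bc\,\varphi(\tau)$.

To bound $bc$, evaluate (8) with parameter $n$ at $p(m)$, and add the same identity with $m$ and $n$ exchanged. All summands are nonnegative. With $\Delta=\tau(m)-\tau(n)$, we get
$$(g(m)-g(n))(x(m)-x(n))\ge\langle\zeta_i(n),\xi_i(m)\rangle=b(m)c(n)(e^\Delta-1-\Delta).$$
Dividing by $(m-n)^2$ and letting $n\to m$ yields $bc\,\tau'^2\le2g'x'$. If $\varphi(\tau)\ne0$, the limit of $\tau'$ is nonzero or infinite, so $bc=O(g'x')$. Summing over the finitely many blocks proves the claim. ∎

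### C.1 Proof of Theorem 1

Let $\theta^\star$ be a critical decision in the interior of $\Theta$, and put $f(x)=\mathbb J(x\theta^\star)$. Choose a compact interval $I\subset(0,\infty)$ with $1$ in its interior and $I\theta^\star\subseteq\Theta$. If the theorem fails for $K$, then $f$ is a uniform limit of $K$-representable functions on $I$. We construct germs that violate Lemma C.1.

Write
$$u_s=\hat z_s^\top\theta^\star,\qquad\sigma=\rho\|\theta^\star\|,\qquad\mathcal N=\{s:u_s\ne u_c\},\qquad\pi=\sum_{s\notin\mathcal N}\hat p_s>0.$$

**Step 1: Two maximizers.** Let $G(\alpha,\kappa)=h'(\alpha)+\kappa\alpha^{q-1}$, so that $\psi'=G-u$. By (5), at $(\alpha_c,\kappa_c)$ we have
$$G_\alpha=G_{\alpha\alpha}=0,\qquad G_{\alpha\alpha\alpha}<0,\qquad G_{\alpha\kappa}>0.$$
Suppressing $\kappa$, define
$$E_1=\frac{G(a+m)-G(a-m)}{2m},\qquad E_2=\frac1{m^2}\left[\frac{G(a+m)+G(a-m)}2-\frac1{2m}\int_{a-m}^{a+m}G\right].$$
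Both extend analytically to $m=0$ and are even in $m$. At $m=0$ they equal $G_\alpha$ and $G_{\alpha\alpha}/3$. Their Jacobian with respect to $(a,\kappa)$ at $(\alpha_c,\kappa_c)$ is therefore nonsingular. The implicit function theorem gives even analytic solutions $a(m),\kappa(m)$ of $E_1=E_2=0$, with $a(0)=\alpha_c$ and $\kappa(0)=\kappa_c$.

Put $\alpha_\pm=a\pm m$, and let $u(m)$ be the common value of $G(\alpha_\pm,\kappa)$. Both points are stationary for $\psi(\cdot;u,\kappa)$, and $E_2=0$ says that their values agree. By Lemma B.1(c), both are maximizers.

Set $x(m)=u(m)/u_c$. This function is even and analytic, with $x(0)=1$. At the decision $x(m)\theta^\star$, every scenario outside $\mathcal N$ has margin $u(m)$. For $s\in\mathcal N$, the maximizer $\alpha_s(m)$ of $\psi(\cdot;x(m)u_s,\kappa(m))$ is unique and nondegenerate at $m=0$. It is therefore unique, analytic and even for small $m$.

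**Step 2: The transport budget.** The function
$$B(m)=\frac1\pi\Big[(\sigma x/\kappa)^r-\sum_{s\in\mathcal N}\hat p_s\alpha_s^q\Big]$$
is even and analytic, and $B(0)=\alpha_c^q$ by (2). Define
$$\beta=\frac12+\frac{B-(\alpha_+^q+\alpha_-^q)/2}{\alpha_+^q-\alpha_-^q}.$$
The numerator is $O(m^2)$ and the denominator has a simple zero. Hence $\beta$ is analytic and $\beta=\frac12+O(m)$. By construction, $\beta\alpha_+^q+(1-\beta)\alpha_-^q=B$. Consider
$$\begin{aligned}L={}&\frac\gamma2\|\theta^\star\|^2x^2+\frac{(\sigma x)^r}{r\kappa^{r-1}}+\sum_{s\in\mathcal N}\hat p_s\psi(\alpha_s;xu_s,\kappa)\\&+\pi\beta\,\psi(\alpha_+;xu_c,\kappa)+\pi(1-\beta)\,\psi(\alpha_-;xu_c,\kappa).\end{aligned}$$
Along our curve, the partial derivatives of $L$ with respect to $\kappa$, $\beta$, $\alpha_\pm$ and all $\alpha_s$ vanish.

Freeze $\beta$ and the $\alpha$'s at their values for a given small $m$. Then $L$ is convex in $(x,\kappa)\in(0,\infty)^2$. It lies below the objective of (1) at $\theta=x\theta^\star$ and agrees with it at $(x(m),\kappa(m))$. Since $L_\kappa=0$ there, the value $y(m)$ of $L$ along the curve equals $f(x(m))$. For the same reason,
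$$g=L_x=\gamma\|\theta^\star\|^2x+\sigma^r(x/\kappa)^{r-1}-\sum_{s\in\mathcal N}\hat p_su_s\alpha_s-\pi u_c\big(a+(2\beta-1)m\big)$$
is a subgradient of $f$ at $x(m)$. The germs $x,y,g$ are analytic, and $x'(0)=g'(0)=0$. Thus
$$g'x'=O(m^2).\tag{10}$$

**Step 3: The contradiction.** Let $\alpha$ be an analytic germ with $\alpha(0)\in(0,1)$. Applying (7) to $\log\alpha$ gives
$$\mathsf D\log\alpha=\frac{\mathsf D\alpha}{\alpha}-\frac{\alpha'(0)}{\alpha(0)},$$
and a similar identity holds for $1-\alpha$. It follows that
$$\mathsf D\,h(\alpha)=h'(\alpha)\,\mathsf D\alpha+\alpha'(0)\,\frac{\alpha-\alpha(0)}{\alpha(0)(1-\alpha(0))}.\tag{11}$$

Now apply $\mathsf D$ to $y=L$. Apart from the entropies, $L$ involves only arithmetic operations and rational powers. The ordinary chain-rule terms sum to $g\,\mathsf Dx$, since all other partial derivatives vanish. Only the correction terms in (11) remain. We have $\alpha_s'(0)=0$ for $s\in\mathcal N$ and $\alpha_\pm'(0)=\pm1$, so
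$$\mathsf Dy-g\,\mathsf Dx=\frac{\pi\,[m+(2\beta-1)(a-\alpha_c)]}{\alpha_c(1-\alpha_c)}=\frac{\pi m}{\alpha_c(1-\alpha_c)}+O(m^3).$$
By Lemma C.1 and (10), the left side is $O(m^2)$. This contradicts $\pi>0$. ∎

### C.2 Proof of Proposition 1

Let $\Gamma(\theta)$ be the left side of (2) minus its right side. In case (a), choose $s$ with $\|\hat z_s\|$ maximal. In case (b), use the given $s$. The hyperplane $\{\theta:\theta^\top\hat z_s=u_c\}$ is connected and, since $d\ge2$, unbounded. The continuous function $\Gamma$ tends to $-\infty$ as $\|\theta\|\to\infty$. It thus suffices to show that $\Gamma\ge0$ at $\theta=u_c\hat z_s/\|\hat z_s\|^2$.

In case (a), all margins at this point are at most $2$, so every $\bar\alpha$ is at least $1/2$. Therefore $\Gamma\ge\frac14-\rho^2/(4\|\hat z_s\|^2)\ge0$. In case (b), keep only scenario $s$ and use $q-q/r=1$ to obtain
$$\Gamma\ge\hat p_sr^{-q}-\Big(\frac{\rho|u_c|}{r^q\|\hat z_s\|}\Big)^r\ge0.\qquad∎$$

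## D Deferred Proofs Related to Reformulations

### D.1 Proof of Theorem 2

**Finite representation.** The objective of (3) is second-order cone representable because $r$ is rational. Each semi-infinite constraint says that an affine function is nonnegative on the compact semialgebraic curve
$$\{(\alpha,\alpha^q,\alpha^{1-1/k},(1-\alpha)^{1-1/k}):\alpha\in I_j\},$$
and the coefficients of this function are affine in the variables. The closed convex hull of a one-dimensional semialgebraic set is a projection of a spectrahedron [21]. The cone of affine functions that are nonnegative on such a projection is again one [12]. This proves the first assertion.

**Part (a).** For $x>0$, $\nu\in\mathbb R$ and $\Delta=\nu-k^{-1}\log x$, we have
$$k\big(e^\nu x^{1-1/k}-(1+\nu)x\big)+x\log x=kx(e^\Delta-1-\Delta)\ge0.\tag{12}$$
Apply this to $x=\alpha$ and $x=1-\alpha$, using continuity at the endpoints. It shows that $h_k(\alpha;\mu,\nu)\ge h(\alpha)$ whenever $\mu_i\ge e^{\nu_i}$. Thus $\mathbb J^k\ge\mathbb J$.

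For $\nu=k^{-1}\log x_0$ with $x_0>0$, we claim that
$$kx(e^\Delta-1-\Delta)\le\frac{(x-x_0)^2}{kx_0}.\tag{13}$$
Put $v=x/x_0$, so that $k\Delta=-\log v$. If $v\ge1$, the left side is at most $x_0v\log^2v/(2k)$, and $v\log^2v\le(v-1)^2$. If $v<1$, comparison of power series gives $k^2(e^\Delta-1-\Delta)\le e^{k\Delta}-1-k\Delta$. The left side is then at most $x_0(1-v+v\log v)/k\le x_0(1-v)^2/k$. This proves (13).

Consequently, for every $\alpha_0\in(0,1)$ there are $\mu,\nu$ with $\mu_i=e^{\nu_i}$ such that
$$h_k(\alpha;\mu,\nu)\le h(\alpha)+\frac{(\alpha-\alpha_0)^2}{k\alpha_0(1-\alpha_0)}\qquad\forall\alpha\in[0,1].\tag{14}$$
Taking $\alpha_0=1/2$ gives $\mathbb J^k\le\mathbb J+1/k$.

**Part (b).** Let $\mathcal U$ consist of the pairs $(\theta^\top\hat z_s,\kappa)$ with $\theta\in\Theta$, $s\in[S]$ and $\kappa$ optimal in (1). The objective of (1) is lower semicontinuous, $\mathbb J$ is continuous, and $\Phi(u,\kappa)\ge\kappa/q-u$. Hence $\mathcal U$ is compact. By assumption, it omits $(u_c,\kappa_c)$.

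We claim that there is $c>0$ such that, for every $(u,\kappa)\in\mathcal U$ and $j\in[2]$, some $\alpha_0\in(0,1)$ satisfies
$$\psi(\alpha;u,\kappa)+c\,\frac{(\alpha-\alpha_0)^2}{\alpha_0(1-\alpha_0)}\le\Phi(u,\kappa)\qquad\forall\alpha\in I_j.\tag{15}$$
By compactness, it suffices to find $c$ in a neighborhood of each point of $\mathcal U$.

If $I_j$ contains no maximizer at that point, take $\alpha_0=1/2$ and use continuity. Otherwise, by Lemma B.1(b), it contains exactly one, and $\psi''<0$ there. The implicit function theorem continues this maximizer to a stationary point $\alpha_0(u,\kappa)$ for nearby parameters. On a fixed neighborhood of the maximizer, uniform strong concavity and $\psi(\alpha_0)\le\Phi$ give (15). On the rest of $I_j$, the difference $\Phi-\psi$ is bounded below by a positive constant. This proves the claim.

Let $k\ge1/c$ and $\theta\in\Theta$, and take an optimal $\kappa$ in (1). By (14) and (15), the values $t_s=\Phi(\theta^\top\hat z_s,\kappa)$ can be completed to a feasible solution of (3). Hence $\mathbb J^k(\theta)\le\mathbb J(\theta)$, and equality follows from part (a). ∎

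### D.2 Proof of Proposition 2

Let $k=2^n$ and $\bar h(\alpha)=k[\alpha^{1-1/k}+(1-\alpha)^{1-1/k}-1]$. By (12) and (13) with $x_0=1$, we have $h\le\bar h\le h+1/k$. Replace $h$ by $\bar h$ in the definition of $\Phi$ and call the result $\bar\Phi$. Using $\bar\Phi$ in (1) gives a function $f$ with $\mathbb J\le f\le\mathbb J+2^{-n}$. The first two terms of (1) need one second-order cone each, so it remains to represent $\bar\Phi$.

Substituting $\alpha=(1+m)/2$ and using the symmetry of $\bar h$ gives
$$\bar\Phi(u,\kappa)=\frac\kappa8-\frac u2+\max_{m^2\le v\le1}\Big\{\Big(\frac\kappa4-\frac u2\Big)m+\frac{\kappa v}8+\bar h\Big(\frac{1+\sqrt v}2\Big)\Big\}.\tag{16}$$
The relaxation of $m^2=v$ is exact because the objective is linear in $m$. For $0<v<1$, let
$$X=\begin{pmatrix}1&v\\v&v\end{pmatrix},\qquad Y=\begin{pmatrix}1&0\\0&v\end{pmatrix},\qquad M=Y^{1/2}\big(Y^{-1/2}XY^{-1/2}\big)^{1-1/k}Y^{1/2}.$$
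The matrix $Y^{-1/2}XY^{-1/2}$ has eigenvalues $1\pm\sqrt v$ and eigenvectors $(1,\pm1)$. Therefore
$$\bar h\big((1+\sqrt v)/2\big)=k(2^{1/k}M_{11}-1).$$

The matrix $M$ is a weighted geometric mean of $X$ and $Y$. By [9] (see also [10, proof of Theorem 3]), it is the largest symmetric matrix $Z_n$, in the semidefinite order, for which there are symmetric $Z_i$ with
$$Z_0=Y,\qquad\begin{pmatrix}Z_i&Z_{i+1}\\Z_{i+1}&X\end{pmatrix}\succeq0\quad(0\le i<n).$$
Substituting this description into (16) gives a semidefinite maximization problem with $n$ blocks of order four and one block of order two. It is strictly feasible: take $m=0$, $v=1/2$, and let $Z_1,\dots,Z_n$ be rapidly decreasing positive multiples of the identity. Strictly feasible points are dense in the feasible set and have $0<v<1$, so the optimal value is the maximum in (16).

The parameters $(u,\kappa)$ enter only the objective, and they do so affinely. By strong duality, the dual semidefinite program represents $\bar\Phi$ with blocks of the same sizes. One copy for each scenario completes the proof. ∎
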